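# Failed evaluations in derivative-free optimization with hidden linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a function with Lipschitz gradient over a polytope in $\mathbb R^n$ whose $m$ constraints are hidden, so that an evaluation at an infeasible point simply fails. We assume that an inscribed ball is known, along with bounds on the size of the polytope, the gradient, and its Lipschitz constant. We give a randomized method that finds a feasible $\varepsilon$-stationary point with $O(mn)$ expected failures, whatever the accuracy and whatever the conditioning or degeneracy of the constraints. For a fixed problem, its expected number of evaluations is $O(n\varepsilon^{-2})$ as $\varepsilon\to0$.

We also determine the trade-off between failures and evaluations. For normalized problems with $m\ge3n$, $\varepsilon\le m^{-C}$, and an evaluation budget $\varepsilon^{-3}\le T\le\varepsilon^{-cn}$, the least number of failures is of exact order $mn\log(1/\varepsilon)/\log T$. For convex objectives the dependence on $m$ disappears. In that case we determine the number of failures within a factor $\log n$ when $n$ is large, $\varepsilon\le n^{-C}$, and $T\ge\varepsilon^{-3}$.

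**Key words.** derivative-free optimization, hidden constraints, linear constraints, stationarity, membership oracle, lower bounds

## 1. Introduction

This paper concerns the problem
$$\text{minimize } f(x)\quad\text{subject to } Ax\le b \tag{1.1}$$
when the $m\times n$ matrix $A$ and the vector $b$ are hidden. An evaluation at a point of $\Omega=\{x\mid Ax\le b\}$ returns $f(x)$. An evaluation anywhere else *fails* and returns nothing. A simulation behaves this way when it crashes outside its range of validity [11]. The objective is smooth but need not be convex.

For explicit constraints, Kolda, Lewis, and Torczon [10] showed that generating set search bounds a stationarity measure $\chi$ in terms of the step length, without evaluating $f$ outside $\Omega$. Their search directions are built from the rows of $A$. When $A$ is hidden, the usual remedy is to poll an asymptotically dense set of directions and discard the failures [1]. This gives convergence, but no bound on how often the method fails.

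Some failures are unavoidable, since nothing else reveals the boundary. When a failure means a ruined experiment, their number is the cost that matters. We ask how large it must be.

We show that a point with $\chi(x)\le\varepsilon$ can be found with $O(mn)$ expected failures over the entire run. The constant is absolute, and the search for the boundary adds only a lower order term in $1/\varepsilon$ to the number of evaluations. More generally, under the normalization and in the range stated in Theorem 5.3, the number of failures needed with a budget of $T$ evaluations is
$$\Theta\!\left(\frac{mn\log(1/\varepsilon)}{\log T}\right). \tag{1.2}$$
The lower bound holds for all randomized methods, even those given gradients. Thus a method may have to learn a fixed fraction of all the constraints to high precision, although $n$ of them suffice to write the Karush–Kuhn–Tucker (KKT) conditions at a solution. This effect is caused by nonconvexity. For convex objectives and budgets polynomial in $1/\varepsilon$, the count lies between the orders $n^2+n\log(1/\varepsilon)$ and $n^2\log n+n\log(1/\varepsilon)$, with no restriction on $m$ (Theorem B.2).

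The closest earlier work counts all queries to a membership oracle, whether they fail or not. Lee, Sidford, and Vempala [12] minimize a convex function with $n^2$ queries up to logarithmic factors, and Vempala [16] proves a nearly quadratic lower bound. Applying [12] to each linearized subproblem of (1.1) costs about $n^2\varepsilon^{-2}$ queries. Combining its separation routine with constraint generation [8] leads to about $mn\log(1/\varepsilon)$ failures; this is essentially the case $S=2$ of Theorem 4.1. Reconstructing all of $\Omega$ by probing [5] has a cost that depends on the number of vertices. Other work assumes more information, such as the index of a violated constraint [2] or the constraint values [14].

We borrow random perturbation from [12] and one-sided search from the egg-dropping puzzle, which also appears in posted-price auctions [9]. Lower bounds based on a hidden path of descent go back to [15]; see also [6]. Two further ingredients give (1.2). One is a search that recovers many coefficients of a constraint from a single failure. The other is an objective whose path of descent can be followed only by reading the constraints one after another.

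Notation is collected in §2 and the algorithm is described in §3. The upper and lower bounds are proved in §4 and §5. Appendix A contains the geometric results used to recover a constraint. Convex objectives are treated in Appendix B.

## 2. Notation and quantities of interest

Norms are Euclidean, $B(0,r)$ is the closed ball of radius $r$, and $f_*=\min_\Omega f$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Arithmetic and function values are exact, and only evaluations are counted. We place the starting point at the origin.

**Assumption 2.1.** Numbers $0<r\le1\le R$ are known such that $B(0,r)\subseteq\Omega\subseteq B(0,R)$.

**Assumption 2.2.** Numbers $M,\gamma\ge1$ are known such that, on $\Omega$, the gradient of $f$ is Lipschitz continuous with constant $M$ and $\|\nabla f\|\le\gamma$.

As in [10], we measure stationarity at $x\in\Omega$ by
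$$\chi(x)=\max\{-\nabla f(x)^Tw \mid x+w\in\Omega,\ \|w\|\le1\}.$$
This function is continuous and vanishes exactly at the KKT points. Throughout, $0<\varepsilon\le1/2$ and
$$\Lambda=\frac{nRM\gamma}{r\varepsilon}.$$

The gauge of $\Omega$ is $\nu(y)=\min\{t\ge0\mid y\in t\Omega\}$. It is convex and Lipschitz continuous with constant $1/r$. Every subgradient $a$ of $\nu$ at $y$ satisfies
$$\|a\|\le1/r,\qquad a^Ty=\nu(y),\qquad a^Tx\le\nu(x)\ \text{ for all }x. \tag{2.1}$$
We scale the constraints to read $a_i^Tx\le1$. Then $\nu(y)=\max_i a_i^Ty$, and any row attaining the maximum is a subgradient.

To *test* the inequality $\nu(y)\le t$ for $t>0$, we evaluate at $y/t$. The evaluation fails exactly when the inequality is false. For $t\le0$ the answer is known without an evaluation.

A problem is *normalized* if Assumptions 2.1–2.2 hold with $r=M=\gamma=1$ and $R=n$. A *$(T,F)$-method* is a randomized method that makes at most $T$ evaluations, of which at most $F$ fail. It *solves* a problem if, with probability at least $1/2$, it returns $x\in\Omega$ with $\chi(x)\le\varepsilon$.

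Let $\Phi(m,n,\varepsilon,T)$ be the least $F$ for which one $(T,F)$-method solves every normalized problem with at most $m$ constraints. Define $\Phi_{\rm cvx}(n,\varepsilon,T)$ in the same way for convex objectives and any number of constraints.

## 3. An algorithm for hidden linear constraints

The algorithm keeps an explicit working set $P_k$, defined by approximations to the constraints met so far. It does not need to know $m$.

> **Algorithm 3.1**
>
> **Initialization.** Set $\Delta=\varepsilon/(4M)$, $\sigma=\varepsilon\Delta/(20\gamma R)$, $x_0=0$, and $P_0=B(0,R)$.
>
> For $k=0,1,2,\dots$:
>
> **Step 1.** Let $g_k$ be the forward difference gradient at $x_k$ with step $\sigma r/\sqrt n$.
>
> **Step 2.** Let $w_k$ minimize $g_k^Tw$ subject to $x_k+w\in P_k$ and $\|w\|\le1$. If $-g_k^Tw_k\le\varepsilon/2$, return $x_k$. Otherwise set $y_k=x_k+\Delta w_k$ and test $\nu(y_k)\le1-\sigma$.
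>
> **Step 3.** If the test passes, set $x_{k+1}=y_k$ and $P_{k+1}=P_k$.
>
> **Step 4.** Otherwise, find an admissible cut $\hat a$ at $y_k$. Set $P_{k+1}=\{x\in P_k\mid\hat a^Tx\le1-3\sigma\}$ and $x_{k+1}=(1-3\sigma)x_k$.

A cut $\hat a$ is *admissible at $y$* if it satisfies the following condition.

**Condition 1.** For some row $a_i$, we have $\|\hat a-a_i\|\le\sigma/R$ and $a_i^Ty\ge\nu(y)-\sigma$.

We find cuts by the procedure of Proposition A.2, applied to $\Omega/r$ with $\varrho=R/r$ and $\alpha=\sigma r/(2R)$. In the original variables, it returns a point $y'$ with $\|y'-y\|\le\alpha r$ and a vector $\hat a$ within $\alpha/r$ of every subgradient of $\nu$ at $y'$. If $a_i^Ty'=\nu(y')$, then $a_i^Ty\ge\nu(y)-2\alpha$. Hence Condition 1 holds.

The procedure has an integer parameter $S\ge2$, which is roughly the number of evaluations it may spend for each failure. Randomness affects the cost of the procedure but never the validity of the cut.

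## 4. Stationarity results

**Theorem 4.1.** *Suppose Assumptions 2.1–2.2 hold, and let $N=1+n\log\Lambda/\log S$. With probability one, Algorithm 3.1 returns a point $x\in\Omega$ with*
$$\chi(x)\le4M\Delta=\varepsilon .$$
*The expected number of failures is $O(mN)$. The expected number of evaluations is*
$$O\!\left(\frac{nM(f(0)-f_*)}{\varepsilon^2}+SmN\right).$$

*Proof.* We first show by induction that
$$x_k\in P_k,\qquad \nu(x_k)\le1-\sigma,\qquad(1-4\sigma)\Omega\subseteq P_k. \tag{4.1}$$
These relations hold for $k=0$, and Step 3 preserves them. In Step 4, Condition 1 gives $\hat a^Tx\le\nu(x)+\sigma$ on $B(0,R)$. This proves the third relation. It also gives $\hat a^Tx_k\le1$, so $x_{k+1}$ satisfies the new cut. Since $P_k$ is convex and contains $0$, the first relation follows. The second is immediate.

By (4.1), every evaluation in Step 1 is feasible. Moreover,
$$\|g_k-\nabla f(x_k)\|\le M\sigma r/2\le\varepsilon/8. \tag{4.2}$$

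Next we show that Step 4 occurs at most $m$ times. If it occurs at iteration $k$, then $\nu(y_k)>1-\sigma$, so the row in Condition 1 satisfies $a_i^Ty_k>1-2\sigma$. Suppose the same row had been associated with an earlier cut $\hat a'$. Since $y_k\in P_k$, we would have
$$a_i^Ty_k\le(\hat a')^Ty_k+\sigma\le1-2\sigma,$$
a contradiction. Thus each cut is associated with a new row.

In Step 3, (4.2) and Assumption 2.2 give
$$f(x_{k+1})\le f(x_k)-\tfrac38\varepsilon\Delta+\tfrac12M\Delta^2=f(x_k)-\tfrac14\varepsilon\Delta .$$
Step 4 increases $f$ by at most $3\sigma R\gamma\le\varepsilon\Delta/4$. Therefore Step 3 occurs at most $16M(f(0)-f_*)/\varepsilon^2+m$ times.

Apart from the search for cuts, each iteration uses at most $n+2$ evaluations, and at most $m$ of these fail in the whole run. By Proposition A.2, each cut costs $O(N)$ failures and $O(SN)$ evaluations in expectation. Since $n=O(SN)$, both counts follow.

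Finally, suppose the algorithm returns $x_k$. Let $z\in\Omega$ satisfy $\|z-x_k\|\le1$, and put $z'=(1-4\sigma)z\in P_k$. Then $\|z'-x_k\|\le1+4\sigma R\le6/5$, so $w=\frac56(z'-x_k)$ is allowed in Step 2. The stopping test and (4.2) yield
$$-\nabla f(x_k)^T(z-x_k)\le\tfrac65\left(\tfrac\varepsilon2+\tfrac\varepsilon8\right)+4\sigma R\gamma\le\varepsilon .\qquad\square$$

With $S=\lceil\Lambda\rceil$, there are $O(mn)$ expected failures. The second term in the evaluation count is then $O(mn\Lambda)$, which grows only like $1/\varepsilon$. With $S\ge\Lambda^n$, there are $O(m)$ expected failures.

A convergence result follows by running the algorithm with $\varepsilon_j=2^{-2^j}$, $j=0,1,\dots$, and $S=\lceil\Lambda\rceil$ in each run. Every limit point of the returned points is a KKT point. Any small accuracy $\varepsilon$ is reached after $O(mn\log\log(1/\varepsilon))$ expected failures.

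## 5. A matching lower bound

### 5.1. A family of problems

Let $n\ge5$ and $m\ge3n$, and let $K\ge m$ be an integer. Put
$$\ell=m-2n,\qquad d=\lfloor(n-2)/3\rfloor,\qquad D=4dK^2,\qquad H=5D(\ell+1)^2 .$$
Choose *secrets* $s_1,\dots,s_\ell$ and *offsets* $v_1,\dots,v_\ell$ independently and uniformly from $\{0,\dots,K-1\}^d$. The *keys* are $p_j=s_j+v_j$, and $p_0=0$.

The variables are $t,h\in\mathbb R$ and $z,u^0,u^1\in\mathbb R^d$. Any remaining variables lie in $[-1,1]$ and play no role. We write $u^j$ for $u^{j\bmod2}$. The polytope $\Omega$ is the part of the box
$$\tfrac12\le t\le\ell+\tfrac12,\qquad-H\le h\le3H,\qquad z,u^0,u^1\in[0,2K]^d$$
on which
$$h\ge L_j(t,z):=4D(2jt-j^2)-2s_j^Tz+\|s_j\|^2,\qquad j=1,\dots,\ell .$$
This makes $m$ constraints in all. Observe that
$$L_j(t,z)=4Dt^2-\|z\|^2+\|z-s_j\|^2-4D(t-j)^2 .$$
Both $\|z\|^2$ and $\|z-s_j\|^2$ lie in $[0,D]$. Hence $|L_j|\le H$ on the box, and
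$$L_j(t,z)=\max_iL_i(t,z)\quad\text{whenever }|t-j|\le3/8. \tag{5.1}$$

Define the convex quadratics
$$Q_j(x)=h-4D(2jt-j^2)+\|z\|^2+\|u^j-z-v_j\|^2+\|u^{j-1}-p_{j-1}\|^2 .$$
This formula does not involve $s_j$. Nevertheless,
$$Q_j(x)=(h-L_j)+\|z-s_j\|^2+\|u^j-z-v_j\|^2+\|u^{j-1}-p_{j-1}\|^2, \tag{5.2}$$
so on $\Omega$ we have
$$\|u^i-p_i\|^2\le2Q_j(x)\qquad\text{for }i=j-1,\,j. \tag{5.3}$$
Fix $W=K^C$ so large that $Q_j\le W$ on the box for all choices of the random data. Put
$$N_j(x)=\big(\max\{0,\,1-9\|u^j-p_j\|^2\}\big)^2 .$$
We say that $x$ *hits key $j$* if $\|u^j-p_j\|\le1/3$. If it does not, then $N_j$ vanishes near $x$.

Fix weights $\lambda_j,\mu_j:\mathbb R\to[0,1]$, whose derivatives are Lipschitz with an absolute constant, such that:

1. $\lambda_j=1$ on $[j-\frac18,j+\frac18]$, and $\lambda_j=0$ outside $(j-\frac14,j+\frac14)$.
2. $\mu_j=1$ on $[j,j+1]$, and $\mu_j=0$ outside $(j-\frac18,j+\frac98)$.

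Being nonnegative with Lipschitz derivatives, they satisfy $|\lambda_j'|\le C\sqrt{\lambda_j}$ and $|\mu_j'|\le C\sqrt{\mu_j}$. The objective is
$$f(x)=t\,(1-2G(x)),\qquad G=\prod_{j=1}^{\ell}\Big(1-\lambda_j(t)\frac{Q_j}{W}\Big)\Big(1-\mu_j(t)(1-N_j)\Big). \tag{5.4}$$
On $\Omega$ every factor lies in $[0,1]$, and near any point at most three factors differ from $1$. Thus the gradients of $G$ and $f$, and their Lipschitz constants, are at most $K^C$ on $\Omega$.

Roughly, descent increases $t$ at points that hold the current key and decreases $t$ elsewhere. Near $t=j$, constraint $j$ steers the idle register $u^j$ to the next key. The following proposition shows that descent cannot stall before the last key.

**Proposition 5.1.** *If $x\in\Omega$ does not hit key $\ell$, then there is $y\in\Omega$ with $-\nabla f(x)^T(y-x)\ge K^{-C}$.*

*Proof.* In each case below, a dot denotes the derivative at $x$ in the direction $y-x$. Let $\delta=K^{-C_0}$, where $C_0$ is a sufficiently large absolute constant.

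*Case I: $\delta<G(x)<1-\delta$.* We keep $t$ fixed. If $|t-j|<1/4$ for some $j$, let $y$ have
$$z=s_j,\qquad u^j=p_j,\qquad u^{j-1}=p_{j-1},\qquad h=L_j(t,s_j).$$
This point is feasible by (5.1), and $Q_j(y)=0$ by (5.2). If there is no such $j$, then the only nonzero weight is some $\mu_i(t)=1$, and we obtain $y$ from $x$ by setting $u^i=p_i$. In both situations every factor $\phi$ of $G$ has $\dot\phi\ge0$.

Call a factor *regular* if it contains some $Q_j$, or if it contains some $N_i$ with $\mu_i(t)=1$. We claim that regular factors satisfy $\dot\phi\ge\phi(1-\phi)$. For the first kind, this is trivial if $\lambda_j(t)=0$. Otherwise convexity gives $\dot Q_j\le-Q_j$, so $\dot\phi\ge1-\phi$. For the second kind, put $q=9\|u^i-p_i\|^2$. The claim is trivial for $q\ge1$. For $q<1$ it follows from $\phi=(1-q)^2$, $\dot\phi=4q(1-q)$, and $1-\phi\le2q$. The product rule now gives
$$\dot G\ge G\sum_{\phi\text{ regular}}(1-\phi).$$

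At most one other factor differs from $1$. It has $0<\mu_i(t)<1$, which implies $\lambda_j(t)=1$ for some $j\in\{i,i+1\}$. By (5.3), this factor satisfies
$$1-\phi\le18\|u^i-p_i\|^2\le36W\cdot\frac{Q_j}{W}.$$
Consequently
$$1-G\le\sum_\phi(1-\phi)\le37W\sum_{\phi\text{ regular}}(1-\phi),$$
and $-\dot f=2t\dot G\ge G(1-G)/(37W)\ge\delta/(74W)$.

*Case II: $G(x)\le\delta$.* Here $t>3/4$, since otherwise $G=1$. Obtain $y\in\Omega$ from $x$ by replacing $(t,h)$ with $(1/2,3H)$. Along the segment from $x$ to $y$, the function $G$ is nonnegative and its derivative is Lipschitz with constant $K^C$, where $C$ does not depend on $C_0$. Taylor's inequality at the fraction $\sqrt\delta$ of the segment gives $\dot G\ge-(1+K^C)\sqrt\delta$. For $C_0$ large enough,
$$\dot f=(\tfrac12-t)(1-2G)-2t\dot G\le-\tfrac14(1-2\delta)+2m(1+K^C)\sqrt\delta\le-\tfrac1{16}.$$

*Case III: $G(x)\ge1-\delta$.* Since $x$ does not hit key $\ell$, we have $t<\ell$. Obtain $y\in\Omega$ by replacing $t$ with $t+\frac18$ and $h$ with $\max\{h,\max_iL_i(t+\frac18,z)\}$.

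Suppose $\lambda_j(t)>0$. Then (5.1) applies at $t+\frac18$. Since $L_j$ increases with $t$, the slack $h-L_j$ is no larger at $y$ than at $x$, so $\dot Q_j\le0$. Each $N_i$ is constant along the segment. The bounds on the derivatives of the weights therefore give $\dot\phi\ge-C\sqrt{1-\phi}$ for every factor. As $1-\phi\le1-G\le\delta$, we obtain $\dot G\ge-C\sqrt\delta$. For $C_0$ large enough,
$$\dot f=\tfrac18(1-2G)-2t\dot G\le-\tfrac18(1-2\delta)+Cm\sqrt\delta\le-\tfrac1{16}.\qquad\square$$

### 5.2. Counting failures

**Theorem 5.2.** *There are absolute constants $c,C>0$ such that, if $n\ge5$, $m\ge3n$, $\varepsilon\le m^{-C}$, and $m\le T\le\varepsilon^{-cn}$, then*
$$\Phi(m,n,\varepsilon,T)\ge c\,\frac{mn\log(1/\varepsilon)}{\log T}.$$
*This remains true if feasible evaluations also return $\nabla f$ and failed evaluations return the index of the first violated constraint.*

*Proof.* The part of the box with $h\ge H$ is feasible. Translate and scale the coordinates so that this part becomes $[-1,1]^n$, and divide $f$ by a fixed power of $K$. The resulting problems are normalized. Since $\Omega$ now has diameter at most $2n$, Proposition 5.1 gives an absolute constant $C_1$ such that $\chi\ge K^{-C_1}$ at every feasible point that does not hit key $\ell$.

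Take $K=\lfloor\varepsilon^{-1/(2C_1)}\rfloor$. Then every correct output hits key $\ell$. For suitable $c$ and $C$, the hypotheses imply
$$K\ge m,\qquad(T+1)^4\le K^d .$$
Consider a $(T,F)$-method that solves all normalized problems. By averaging, we may fix its random choices so that it succeeds with probability at least $1/2$ over the secrets and offsets. We regard its output as one last query, and we continue to use the original coordinates.

For $0\le i\le\ell$, let $f_i$ be obtained from (5.4) by replacing $N_j$ with $0$ for all $j>i$. We use two properties of $f_i$.

1. We have $f=f_i$ near any point that hits no key with index greater than $i$.
2. For $i<\ell$, the function $f_i$ is determined by $p_1,\dots,p_i$ and $v_1,\dots,v_{i+1}$. Indeed, the modified product vanishes for $t\ge i+1$, and only $Q_1,\dots,Q_{i+1}$ can have nonzero weight for $t\le i+1$.

Call a query *premature* if it hits some key $j\ge2$ and no earlier query has hit key $j-1$. Suppose the first premature query does so for the index $j$. The keys hit before it form an initial segment of $\{1,\dots,j-2\}$. Up to that query, the run therefore agrees with the run on $(\Omega,f_{j-2})$. The latter run is independent of $v_j$, and each of its queries hits key $j$ for at most one value of $v_j$. Summing over $j$, the probability of a premature query is at most
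$$\ell(T+1)K^{-d}\le\tfrac14 .$$

Now fix the offsets, and consider a successful run with no premature query. Such a run hits every key. Let its *record* consist of the times of its failures, the indices reported at those times, and the time at which each key is first hit. The number of possible records is at most
$$(mT+1)^F(T+1)^\ell\le(T+1)^{2F+\ell}.$$

The record determines the secrets. To see this, replay the method. Each query is determined by the earlier answers. If the record says that it is the first to hit key $j$, then $p_j$ is the integer point nearest to its component $u^j$. If the query fails, the record supplies the answer. Otherwise the answer is computed from $f_i$, where $1,\dots,i$ are the keys hit so far. The replay thus recovers every $p_j$, and with it $s_j=p_j-v_j$.

There are $K^{d\ell}$ choices of the secrets, so
$$\tfrac12\le\tfrac14+(T+1)^{2F+\ell}K^{-d\ell}. \tag{5.5}$$
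Taking logarithms and using $4\le T+1\le K^{d/4}$, we find
$$2F\ge\ell\left(\frac{d\log K}{\log(T+1)}-2\right)\ge\frac{\ell d\log K}{2\log(T+1)}.$$
The theorem follows because $\ell\ge m/3$, $d\ge n/7$, and $\log K\ge c\log(1/\varepsilon)$. $\square$

The argument also applies if each failure reveals the first violated constraint in full. The number of records is then multiplied by at most $K^{dF}$, and the analogue of (5.5) gives $F\ge m/9$. In the range of Theorem 5.2, constraint generation for a smooth objective may therefore have to generate a fixed fraction of all the constraints.

Combining the two bounds gives (1.2).

**Theorem 5.3.** *There are absolute constants $c,C>0$ such that, if $m\ge3n$, $\varepsilon\le m^{-C}$, and $\varepsilon^{-3}\le T\le\varepsilon^{-cn}$, then*
$$c\,\frac{mn\log(1/\varepsilon)}{\log T}\le\Phi(m,n,\varepsilon,T)\le C\,\frac{mn\log(1/\varepsilon)}{\log T}.$$

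*Proof.* The range of $T$ is empty unless $n\ge3/c$, so we may assume that $n$ is large. The lower bound is Theorem 5.2.

For the upper bound, apply Theorem 4.1 with $S=\lfloor\sqrt T\rfloor$. Here $\Lambda=n^2/\varepsilon\le\varepsilon^{-2}$ and $f(0)-f_*\le n$. The expected number of evaluations is $O(n^2\varepsilon^{-2}+mn\sqrt T)$, which is at most $T/4$. The expected number of failures is $O(m+mn\log(1/\varepsilon)/\log T)$, and the second term dominates because $T\le\varepsilon^{-cn}$.

Stop the algorithm if it exhausts the budget $T$ or exceeds four times the bound on its expected failures. By Markov's inequality, it finishes with probability at least $1/2$. $\square$

## 6. Conclusions

In [10], a stationarity bound proportional to the step length is obtained from explicit knowledge of the nearby constraints. Theorem 4.1 obtains such a bound without that knowledge, at the price of $O(mn)$ expected failures. Theorem 5.3 shows that, in its range, this price is optimal up to a constant for any budget that is a fixed power of $1/\varepsilon$. To divide the number of failures by a large factor, one must raise the budget to a comparable power.

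The upper bounds use randomization and exact answers near the boundary. We do not know whether a deterministic method with a polynomial budget can achieve $O(mn)$ failures. The lower bound in §5 requires $\varepsilon$ to be polynomially small in $m$, and it requires a budget too small to find the keys by exhaustive search. We have not determined $\Phi$ outside that range. For convex objectives, a factor $\log n$ remains between the bounds in Appendix B.

## Appendix A. Geometric results on gauges

In this appendix, $\Omega$ is any compact convex set containing $B(0,1)$, so $\nu$ is Lipschitz continuous with constant $1$. The first result says that $\nu$ is almost linear near a random point. It is a variant of the perturbation argument in [12].

**Proposition A.1.** *Let $\rho,\tau>0$, and let $y'$ be uniform in $y+[-\rho,\rho]^n$. With probability at least $1/2$, every subgradient $a$ of $\nu$ at $y'$ satisfies*
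$$0\le\nu(y'+u)-\nu(y')-a^Tu\le2n^2\tau^2/\rho\qquad\text{for all }\|u\|\le\tau. \tag{A.1}$$

*Proof.* Put $s=\sqrt n\,\tau$ and $D_i=\nu(y'+se_i)+\nu(y'-se_i)-2\nu(y')\ge0$. For any function $\psi$ of one variable with Lipschitz constant $1$,
$$\int_{-\rho}^{\rho}[\psi(t+s)+\psi(t-s)-2\psi(t)]\,dt=\left(\int_{\rho-s}^{\rho}-\int_{-\rho-s}^{-\rho}\right)[\psi(t+s)-\psi(t)]\,dt\le2s^2 .$$
Hence $\mathbb E D_i\le s^2/\rho$, and $\sum_iD_i\le2ns^2/\rho$ with probability at least $1/2$.

The middle expression in (A.1) is convex and nonnegative in $u$. Its values at $se_i$ and $-se_i$ sum to $D_i$. The convex hull of the points $\pm se_i$ contains $B(0,\tau)$, which gives the result. $\square$

The next result recovers a normal vector with few failures. When $S$ is large, it lowers a paraboloid onto the graph of $\nu$. The location of the first contact reveals many slopes at once.

**Proposition A.2.** *Let $\varrho\ge1$, $\|y\|\le\varrho$, and $0<\alpha\le1/2$, and let $S\ge2$ be an integer. Put $N=1+n\log(n\varrho/\alpha)/\log S$. There is a randomized procedure that, with probability one, returns $y'$ and $\hat a$ such that $\|y'-y\|\le\alpha$ and $\|\hat a-a\|\le\alpha$ for every subgradient $a$ of $\nu$ at $y'$. In expectation it makes $O(SN)$ evaluations, of which $O(N)$ fail.*

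*Proof.* Set
$$\rho=\frac{\alpha}{\sqrt n},\qquad\zeta=\frac{\alpha^2}{25n},\qquad\tau=\frac{\zeta\rho}{2n^2},\qquad\eta=\zeta\tau,\qquad\Theta=\frac{4\varrho}{\eta}.$$
The right-hand side of (A.1) is then $\eta$, and $\log\Theta=O(\log(n\varrho/\alpha))$.

An *attempt* begins by drawing $y'$ as in Proposition A.1. Then $\|y'-y\|\le\alpha$, and $0\le\nu\le2\varrho$ within distance $\tau$ of $y'$. Call $y'$ *flat* if (A.1) holds, and fix a subgradient $a$ at $y'$.

A single value of $\nu$ can be located as follows. Divide an interval known to contain it into $S$ equal parts, and test the division points from the top down until one fails. This shortens the interval by a factor $S$, using at most $S$ evaluations and one failure. After $\lceil\log\Theta/\log S\rceil$ rounds the length is at most $\eta$. In this way we first find $v$ with $v\le\nu(y')\le v+\eta$.

Next we compute a vector $\hat a$ such that
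$$\|\hat a-a\|_\infty\le3\sqrt\zeta\qquad\text{if $y'$ is flat.} \tag{A.2}$$

*Case I: $S<\Theta^2$.* For each $i$, find $v_i$ with $v_i\le\nu(y'+\tau e_i)\le v_i+\eta$, and set $\hat a^Te_i=(v_i-v)/\tau$. If $y'$ is flat, each error is at most $2\zeta$. This takes $O(N)$ rounds.

*Case II: $S\ge\Theta^2$.* Split the coordinates into $\lceil n/k\rceil=O(N)$ blocks of size at most
$$k=\min\{n,\lfloor\log S/(2\log\Theta)\rfloor\}.$$
For a block $I$, let $U$ be the set of points of $\zeta\mathbb Z^n\cap B(0,1)$ supported on $I$, and put
$$\psi(w)=\nu(y'+\tau w)-\tfrac\tau2\|w\|^2 .$$
For the levels $\theta=2\varrho,\,2\varrho-\eta,\,2\varrho-2\eta,\dots$, test $\psi(w)\le\theta$ for every $w\in U$. Stop at the first false inequality, and let $w^*$ be the point at which it occurs.

All tests pass at the first level, and the search stops no later than the first negative level. It therefore uses at most $\Theta\,(3/\zeta)^k\le\Theta^{2k}\le S$ evaluations and one failure. Since all tests passed at the preceding level, $\psi(w^*)\ge\max_U\psi-\eta$.

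Let $a_I$ be the projection of $a$ onto the coordinates in $I$. If $y'$ is flat, then $\psi(w)$ equals a constant, minus $\frac\tau2\|w-a_I\|^2$, plus a term in $[0,\eta]$. Rounding $a_I$ toward zero gives a point of $U$ within distance $\sqrt k\,\zeta$ of $a_I$. Hence
$$\|w^*-a_I\|^2\le k\zeta^2+4\zeta\le5\zeta .$$
Taking $\hat a_I=w^*$ for every block gives (A.2).

In either case, the attempt ends by testing the $2n$ inequalities
$$\nu(y'\pm\tau e_i)\le v\pm\tau\hat a^Te_i+5\tau\sqrt\zeta, \tag{A.3}$$
stopping at the first false one. This costs at most one failure. If $y'$ is flat, all of them hold by (A.1) and (A.2).

Conversely, suppose all of them hold. Then every subgradient $a$ at $y'$ satisfies
$$\pm\tau a^Te_i\le\nu(y'\pm\tau e_i)-\nu(y')\le\pm\tau\hat a^Te_i+5\tau\sqrt\zeta ,$$
so $\|\hat a-a\|\le5\sqrt{n\zeta}=\alpha$.

We repeat independent attempts until (A.3) holds. The expected number of attempts is at most two. $\square$

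## Appendix B. Results for convex objectives

For convex $f$, the number of failures can be bounded independently of $m$. We use two facts about a convex body $X$ with centroid $\bar x$ and covariance matrix $\Sigma$. Let $E=\Sigma^{1/2}B(0,1)$.

1. We have $\bar x+E\subseteq X\subseteq\bar x+(n+1)E$ [7].
2. A half-space containing a point of $\bar x+\theta E$ contains at least the fraction $1/e-\theta$ of the volume of $X$ [3].

**Theorem B.1.** *Let $\Omega$ be any closed convex set and $f$ a convex function, and suppose Assumptions 2.1–2.2 hold. For an integer $S\ge2$, put*
$$N'=n\log\Lambda\left(1+\frac{n\log(2nR/r)}{\log S}\right).$$
*There is a randomized method that, with probability one, returns $x\in\Omega$ with $\chi(x)\le\varepsilon$. In expectation it makes $O(SN')$ evaluations, of which $O(N')$ fail.*

*Proof.* Put $\varepsilon'=\varepsilon^2/(2M)$. If $\chi(x)>\varepsilon$ and $w$ attains $\chi(x)$, then the step $(\varepsilon/M)w$ decreases $f$ by more than $\varepsilon'$. It therefore suffices to find $x\in\Omega$ with $f(x)\le f_*+\varepsilon'$.

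Let $\varrho=\max\{R/r,\,20\sqrt n(n+2)\}$. We maintain a convex body $X$ and an ellipsoid $J\subseteq\Omega\cap X$ whose dilation by $\varrho$ about its center contains $X$. Initially $X=B(0,R)$ and $J=B(0,r)$. In each round we evaluate at the points $\bar x\pm\frac1{10}\Sigma^{1/2}e_i$ until one fails.

*Case I: none fails.* Then $\bar x+E/(10\sqrt n)\subseteq\Omega\cap X$. Feasible forward differences give $g$ with $\|g-\nabla f(\bar x)\|\le\varepsilon'/(4R)$. If $g=0$, then $f(\bar x)\le f_*+\varepsilon'/2$ and we return $\bar x$.

Otherwise, intersect $X$ with $\{x\mid g^T(x-\bar x)\le0\}$. The retained half of $\bar x+E/(10\sqrt n)$ contains a translate of $E/(20\sqrt n)$, which becomes the new $J$. Its dilation by $\varrho$ contains $X$ by the first fact above.

*Case II: a point $y$ fails.* Use coordinates in which $J=B(0,1)$. Put $\xi=1/(50(n+2))$, and apply Proposition A.2 with $\alpha=\xi/\varrho$. By (2.1), the resulting vector satisfies
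$$\hat a^Tx\le1+\xi\ \text{ on }\Omega\cap X,\qquad\hat a^Ty\ge1-3\xi .$$
Intersect $X$ with $\{x\mid\hat a^Tx\le1+\xi\}$ and keep $J$. No point of $\Omega$ is removed. The discarded half-space contains $(1+5\xi)y$. Since $0\in X$, we have $y\in(n+2)E$, and so $(1+5\xi)y\in\bar x+E/5$.

In both cases the volume of $X$ is multiplied by at most $1-1/e+1/5\le5/6$. Let $x_*$ be a minimizer, and put $\theta=\varepsilon'/(4\gamma R)$. On $(1-\theta)x_*+\theta\Omega$ we have $f\le f_*+\varepsilon'/2$, and this set contains a ball of radius $\theta r$. After $O(n\log\Lambda)$ rounds, one of its points $x$ must have been removed.

That removal occurred in Case I. For the corresponding centroid, convexity gives
$$f(\bar x)\le f(x)-\nabla f(\bar x)^T(x-\bar x)\le f(x)+\varepsilon'/2\le f_*+\varepsilon' .$$
We return the best centroid from Case I. The counts follow from Proposition A.2, since $\log(n\varrho/\alpha)=O(\log(2nR/r))$. $\square$

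The last theorem shows that this is optimal within a factor $\log n$. Its first lower bound uses the product-set argument of communication complexity; see [17] for applications to optimization. The second adapts the nested functions of [13, 4] to a model in which feasible answers are free.

**Theorem B.2.** *There are absolute constants $c,C>0$ such that, if $n\ge C$, $\varepsilon\le n^{-C}$, and $T\ge\varepsilon^{-3}$, then*
$$c\,n\log\frac1\varepsilon\left(1+\frac n{\log T}\right)\le\Phi_{\rm cvx}(n,\varepsilon,T)\le C\,n\log\frac1\varepsilon\left(1+\frac{n\log n}{\log T}\right).$$

*Proof.* The upper bound follows from Theorem B.1 with $S=\lfloor\sqrt T\rfloor$ and Markov's inequality, as in Theorem 5.3.

For the lower bound we treat the two terms separately. In each part we choose the problem at random and fix the random choices of a $(T,F)$-method so that it succeeds with probability at least $1/2$. On a normalized convex problem, $\chi(x)\le\varepsilon$ implies $f(x)-f_*\le2n\varepsilon$.

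*The term $n^2\log(1/\varepsilon)/\log T$.* Let $d=\lfloor n/2\rfloor$ and $H=2d^2K^2$. Choose $s_1,\dots,s_d$ independently and uniformly from $\{0,\dots,K-1\}^d$, and put $s=\sum_js_j$. Consider
$$f(z,h)=\|z\|^2+\sum_jh_j,\qquad z\in[0,dK]^d,\quad h\in[-H,3H]^d,\quad h_j\ge-2s_j^Tz .$$
If $n$ is odd, add one unused variable in $[-1,1]$. On the feasible set, $f-f_*\ge\|z-s\|^2$. Normalize as in Theorem 5.2 and take $K=\lceil\varepsilon^{-c}\rceil$ with $c$ small. Then a correct output has $\|z-s\|<1/2$, and so it determines $s$.

Tell the method the index of the first violated constraint at each failure. The values of $f$ carry no information, so there are at most $(3nT+1)^F$ transcripts. Each answer is a conjunction of conditions on individual $s_j$. Hence the inputs with a given transcript form a product set $Z_1\times\dots\times Z_d$.

If some $|Z_j|\ge4$, at most a quarter of these inputs have any given sum. Otherwise the product has at most $3^d$ elements. Therefore
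$$\tfrac12\le\tfrac14+(3nT+1)^F\,3^dK^{-d^2},$$
which gives $F\ge cn^2\log(1/\varepsilon)/\log T$.

*The term $n\log(1/\varepsilon)$.* Let $d=n-1$ and $\ell=\lfloor\log_{64}(1/(4n\varepsilon))\rfloor$. For signs $\omega_1,\dots,\omega_\ell$ and a real number $\xi$, define
$$\pi_k=\sum_{j\le k}\omega_j16^{-j},\qquad V_k(\xi)=4^{-k}\left(|\xi-\pi_k|-\tfrac14 16^{-k}\right),\qquad\varphi(\xi)=\max_{1\le k\le\ell}V_k(\xi).$$
Take $d$ such functions $\varphi_1,\dots,\varphi_d$ with independent uniform signs. Minimize $h$ subject to
$$z\in[-1,1]^d,\qquad -1\le h\le3,\qquad h\ge\varphi_i(z_i)\ \text{ for all }i.$$
With starting point $(0,2)$, this is a normalized linear program.

Since $\varphi(\pi_\ell)<0$, we have $f_*<0$. A correct output thus has $h<64^{-\ell}/2$, which places each $z_i$ within $\frac34 16^{-\ell}$ of the corresponding $\pi_\ell$. Distinct values of $\pi_\ell$ differ by at least $2\cdot16^{-\ell}$. Hence a correct output determines all $d\ell$ signs.

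Fix $\xi$ and $\omega_1,\dots,\omega_{k-1}$. Call the value of $\omega_k$ that places $\pi_k$ farther from $\xi$ the *far* value, breaking ties arbitrarily. We claim that it maximizes $\varphi(\xi)$, whatever the later signs are.

For the far value, $\beta=16^k|\xi-\pi_k|\ge1$ and $V_k(\xi)=64^{-k}(\beta-\frac14)$. The other value does not give a larger $V_k(\xi)$. For either value, and for every $j>k$,
$$V_j(\xi)\le64^{-k}\cdot\tfrac14\left(\beta+\tfrac1{15}\right)\le64^{-k}\left(\beta-\tfrac14\right).$$
This proves the claim.

We now reveal signs only as they are needed. While the outcome of a query $(z,h)$ is undetermined, choose an index $i$ for which the truth of $h\ge\varphi_i(z_i)$ is undetermined, and reveal the next sign of $\varphi_i$. With probability $1/2$ it takes the far value. By the claim, the query is then certain to fail, and no more signs are revealed for it. Thus at most $F$ far values are revealed, and the expected number of revealed signs is at most $2F$.

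The unrevealed signs remain uniform. If two or more are left at the end, the output is correct with probability at most $1/4$. Markov's inequality gives
$$\tfrac12\le\tfrac14+\frac{2F}{d\ell-1},$$
so $F\ge(d\ell-1)/8\ge cn\log(1/\varepsilon)$. $\square$

## References

[1] C. Audet and J. E. Dennis, Jr., *Mesh adaptive direct search algorithms for constrained optimization*, SIAM Journal on Optimization, 17 (2006), pp. 188–217.

[2] X. Bei, N. Chen, and S. Zhang, *Solving linear programming with constraints unknown*, in Proceedings of ICALP, 2015.

[3] D. Bertsimas and S. Vempala, *Solving convex programs by random walks*, Journal of the ACM, 51 (2004), pp. 540–556.

[4] G. Braun, C. Guzmán, and S. Pokutta, *Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory*, IEEE Transactions on Information Theory, 63 (2017), pp. 4709–4724.

[5] D. Dobkin, H. Edelsbrunner, and C. K. Yap, *Probing convex polytopes*, in Proceedings of STOC, 1986.

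[6] P. Hubáček and E. Yogev, *Hardness of continuous local search: Query complexity and cryptographic lower bounds*, in Proceedings of SODA, 2017.

[7] R. Kannan, L. Lovász, and M. Simonovits, *Isoperimetric problems for convex bodies and a localization lemma*, Discrete & Computational Geometry, 13 (1995), pp. 541–559.

[8] J. E. Kelley, Jr., *The cutting-plane method for solving convex programs*, Journal of the Society for Industrial and Applied Mathematics, 8 (1960), pp. 703–712.

[9] R. Kleinberg and T. Leighton, *The value of knowing a demand curve: Bounds on regret for online posted-price auctions*, in Proceedings of FOCS, 2003.

[10] T. G. Kolda, R. M. Lewis, and V. Torczon, *Stationarity results for generating set search for linearly constrained optimization*, SIAM Journal on Optimization, 17 (2006), pp. 943–968.

[11] S. Le Digabel and S. M. Wild, *A taxonomy of constraints in black-box simulation-based optimization*, Optimization and Engineering, 25 (2024), pp. 1125–1143.

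[12] Y. T. Lee, A. Sidford, and S. S. Vempala, *Efficient convex optimization with membership oracles*, in Proceedings of COLT, 2018.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] I. Usmanova, A. Krause, and M. Kamgarpour, *Log barriers for safe non-convex black-box optimization*, arXiv:1912.09478, 2019.

[15] S. A. Vavasis, *Black-box complexity of local minimization*, SIAM Journal on Optimization, 3 (1993), pp. 60–80.

[16] S. S. Vempala, *A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model*, arXiv:2609.30215, 2026.

[17] S. S. Vempala, R. Wang, and D. P. Woodruff, *The communication complexity of optimization*, in Proceedings of SODA, 2020.
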